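\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\card}{\mathbf{card}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}

\title{The price of factorization in the Graph Filter\\ for Factorial hidden Markov models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much worse than the exact filter the Graph Filter of Rimella and Whiteley can be when nothing is assumed about the dynamics of the hidden chains. For additive Gaussian emissions the answer is governed by one number, the smallest eigenvalue $\lambda$ of the block-normalized Gram matrix of the emission weights. In the limit of individually weak observations, the worst-case ratio of the two mean squared prediction errors is exactly $\lambda/(2\lambda-1)$ if $\lambda>1/2$, and is infinite if $\lambda\le1/2$, whatever the localization radius. The upper bound is non-asymptotic and is uniform in the dimension, the time horizon and the transition probabilities. It has a spatially local version and a counterpart for the Graph Smoother. Conversely, every emission matrix with $\lambda<1/2$ admits dynamics which trap the Graph Filter in a wrong state. Finally, we show that a damped update removes the threshold. It is cheaper than the original, it is within a constant factor of the exact filter at every noise level whenever $\lambda>0$, and its sharp constant in the same limit is $1/\lambda$.
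\end{abstract}

\section{Introduction}\label{sec:intro}

Factorial hidden Markov models (FHMMs) go back to \citet{gj}. They describe data generated by many Markov chains which evolve independently but are observed together. In the original example, and in applications such as energy disaggregation \citep{kj}, each chain contributes additively to the mean of a Gaussian observation. Conditioning on the data makes the chains dependent, so that the exact filter is a table whose size is exponential in their number.

A common remedy is to force the filter back into product form after each observation. \citet{bk} analyzed this idea for dynamic Bayesian networks, and bounded the long-run error by a one-step projection error divided by a mixing rate. \citet{rvh15,rvh14} obtained dimension-free bounds for block particle filters by Dobrushin comparison, and \citet{fs} treated smoothing. More recently, \citet{zhang} gave relative entropy bounds for product approximations under mean-field scaling. For FHMMs, \citet{rw} proposed the \emph{Graph Filter} and \emph{Graph Smoother}, which update each block of coordinates using only nearby likelihood factors. They proved dimension-free error bounds, assuming two-sided bounds on the transition probabilities and likelihood factors which are tight enough for Dobrushin comparison to apply.

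The time-uniform bounds in this literature rely on the hidden process forgetting its past quickly enough to erase the errors of factorization. They say little about chains which hold their state for a long time, so that evidence accumulates over many observations. Yet that is when a filter is most useful. In the London Underground study of \citet{rw}, for example, most of the fitted transition matrices have a heavy diagonal. For persistent chains the exact filter makes small errors, and the relevant question concerns \emph{relative} error: is the Graph Filter within a constant factor of the exact filter, whatever the hidden chains do? We are not aware of earlier work on this question.

\subsection{Setting and Contributions}

We answer the question for additive Gaussian emissions. Each block of coordinates moves the mean of the observation within some subspace, and a number $\lambda\in[0,1]$ measures how far these subspaces are from being linearly dependent. Let $R$ and $\tilde R$ be the cumulative mean squared errors of the exact and approximate one-step predictions of that mean. We prove the following.
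\begin{enumerate}
\item The Graph Filter satisfies $\tilde R\le \lambda R/(2\lambda-1-\eps)$ whenever the denominator is positive (Theorem \ref{th:filter}). Here $\eps$ is an explicit multiple of the local signal-to-noise ratio of a single observation. No condition is placed on the transition probabilities. A related bound holds for the Graph Smoother (Theorem \ref{th:smoother}).
\item The threshold $1/2$ is sharp for every emission matrix and every partition (Theorem \ref{th:trap}). The constant $\lambda/(2\lambda-1)$ is the best possible function of $\lambda$ (Theorem \ref{th:sharp}). Both statements hold for every localization radius, so they also apply to the Boyen--Koller filter.
\item A damped filter has a bounded ratio for every $\lambda>0$ and every noise level (Theorem \ref{th:damped}). For weak observations its sharp constant is $1/\lambda$.
\end{enumerate}
Unlike the bounds of \citet{rw}, which hold for each observation sequence and for general bounded factors, ours hold on average over data drawn from an additive model.

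The upper bounds use no contraction property. The Graph Smoother defines a distribution on hidden paths, and its expected log-score cannot exceed that of the true posterior. We show that each prediction error made by the Graph Filter raises this score by an amount proportional to the squared error. The total error is therefore limited by the information in the data.

Several ingredients are borrowed. The limit on the score is the variational bound on mutual information of \citet{ba}. The identities linking information to estimation error are due to \citet{duncan} and \citet{weissman}, and we use the decorrelator of \citet{lv}. Summing over blocks the gain from unilaterally adopting the truth parallels the smoothness arguments for the price of anarchy \citep{roughgarden}. The damped update is modelled on second-order exponential weights \citep{wintenberger,kve}. Thresholds of the same kind are familiar in linear problems: the gain condition for the Robbins--Monro scheme \citep{chung}, and the factor two in the $H^\infty$ bound for the Kalman filter \citep{hk}.

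Section \ref{sec:model} specifies the model. Section \ref{sec:approx} contains the upper bounds, Section \ref{sec:lower} the lower bounds, and Section \ref{sec:conc} some open questions. Proofs are in appendices \ref{app:upper} and \ref{app:lower}.

\section{Additive Factorial hidden Markov models, filtering and smoothing}\label{sec:model}

We write $|\cdot|$ for the Euclidean norm of a vector, $\|\cdot\|$ for the Frobenius norm of a matrix or tensor, and $\mu(\varphi)$ for the mean of $\varphi$ under $\mu$.

\subsection{Additive Factorial hidden Markov models}

Let $V$, $F$ and $\X\subset\mathbb{R}^k$ be finite sets, with $M=\card(V)$ and $L=\card(\X)$. Fix a partition $\cK$ of $V$. The hidden process $X=(X_t)_{0\le t\le T}$ is a Markov chain on $\X^V$ with initial distribution and transition probabilities
\[
\mu_0=\bigotimes_{K\in\cK}\mu_0^K,\qquad p(x,z)=\prod_{v\in V}p^v(x^v,z^v).
\]
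The block processes $X^K$ are thus independent. The $\mu_0^K$ and $p^v$ are arbitrary and may have zero entries. Given matrices $W_v\in\mathbb{R}^{F\times k}$, not all zero, and a noise level $\sigma>0$, the observations $Y=(Y_t)_{1\le t\le T}$ are
\begin{equation}\label{eq:model}
Y_t=s(X_t)+\xi_t,\qquad s(x)=\sum_{K\in\cK}s_K(x^K),\qquad s_K(x^K)=\frac1\sigma\sum_{v\in K}W_vx^v .
\end{equation}
The $\xi_t$ are standard Gaussian vectors in $\mathbb{R}^F$, independent of each other and of $X$. The likelihood has one factor for each $f\in F$. In the factor graph, $f$ is joined to $v$ when row $f$ of $W_v$ is non-zero.

Let $\cE_K\subseteq\mathbb{R}^F$ be the span of the columns of the $W_v$, $v\in K$. Define $\lambda$ as the largest constant, and $\nu$ as the smallest, such that for all choices of $u_K\in\cE_K$,
\begin{equation}\label{eq:lambda}
\lambda\sum_{K}|u_K|^2\le\Big|\sum_Ku_K\Big|^2,\qquad \max_K|u_K|^2\le\nu\,\Big|\sum_Ku_K\Big|^2 .
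\end{equation}
Then $0\le\lambda\le1$ and $1\le\nu\le1/\lambda$. Neither depends on $\sigma$, on $\X$ or on the dynamics.

When $k=1$ and the blocks are singletons, let $G$ be the Gram matrix of the unit vectors $W_v/|W_v|$. Then $\lambda$ is the smallest eigenvalue of $G$, and $\nu=\max_v(G^{-1})_{vv}$ is the largest variance inflation factor.

\subsection{Filtering and Smoothing}

Let $\pi_t$ be the law of $X_t$ given $Y_{1:t}$ and let $\mathsf P$ be the prediction operator, so that $\mathsf P\pi_{t-1}$ is the law of $X_t$ given $Y_{1:t-1}$. The risk of the exact filter, overall and on a block, is
\[
R=\sum_{t=1}^T\E\big|s(X_t)-\mathsf P\pi_{t-1}(s)\big|^2,\qquad
R_K=\sum_{t=1}^T\E\big|s_K(X^K_t)-\mathsf P\pi_{t-1}(s_K)\big|^2 .
\]
Thus $R$ is the error of one-step-ahead prediction of the data, with the unpredictable noise removed. No other predictor has smaller risk.

We write $P$ for the prior law of the path $X$ and $\Pi$ for its law given $Y$. We denote mutual information by $I(\cdot\,;\cdot)$, and set $\cI=I(X;Y)=\E\,\KL(\Pi\,\|\,P)$ and $\cI_K=I(X^K;Y)$. Lemma \ref{lem:info} records the standard bound $2\cI\le R$.

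\section{Approximate filtering and smoothing}\label{sec:approx}

The approximate filters we consider start from $\tilde\pi_0=\mu_0$ and take the form
\begin{equation}\label{eq:generic}
\hat\pi_t=\mathsf P\tilde\pi_{t-1},\qquad \tilde\pi_t^K=h_t^K\,\hat\pi_t^K,\qquad \tilde\pi_t=\bigotimes_{K\in\cK}\tilde\pi_t^K .
\end{equation}
Here $h_t^K$ is a positive function on $\X^K$, determined by $Y_{1:t}$, with $\hat\pi_t^K(h_t^K)=1$. The errors and risks of such a filter are
\[
e_{t,K}=s_K(X_t^K)-\hat\pi_t(s_K),\quad e_t=\sum_Ke_{t,K},\quad
\tilde R=\sum_{t=1}^T\E|e_t|^2,\quad \tilde R_K=\sum_{t=1}^T\E|e_{t,K}|^2 .
\]

\subsection{The gain from a localized Bayes update}

Fix an integer $m\ge0$, the localization radius. Let $N_f^m(K)$ be the set of factors within graph distance $2m+1$ of $K$, and let $\mathsf L_K$ be the projection of $\mathbb{R}^F$ onto these coordinates. The local likelihood of block $K$ is $g_K(x,y)=\exp\{-\frac12|\mathsf L_K(y-s(x))|^2\}$.

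The update of \citet{rw} applies Bayes' rule with $g_K$ and keeps the marginal on $K$. If $\mu$ factorizes with respect to $\cK$, this multiplies $\mu^K$ by
\begin{equation}\label{eq:h}
h^K(x^K;\mu,y)=\frac{\sum_z\mu(z)\,g_K\big((x^K,z^{V\setminus K}),y\big)}{\sum_z\mu(z)\,g_K(z,y)} .
\end{equation}

Write $K\sim K'$ if the two blocks are within graph distance $2m+2$. This relation is symmetric and reflexive. We have $\mathsf L_Ks_K=s_K$. If $K\not\sim K'$, then $\mathsf L_Ks_{K'}=0$ and $\cE_K\perp\cE_{K'}$. Define
\begin{equation}\label{eq:eps}
\Delta=\max_K\card\{K':K'\sim K\},\qquad r=\max_K\max_{x,z\in\X^V}\big|\mathsf L_K(s(x)-s(z))\big|,\qquad \eps=20\Delta^2r^2 .
\end{equation}
These are local quantities. They stay bounded as $M$ grows if the degrees, weights and block sizes do.

\begin{proposition}\label{prop:gain}
Suppose $\eps\le1$. Let $\mu$ factorize with respect to $\cK$, let $x\in\X^V$, and let $\xi$ be standard Gaussian. Put $e_K=s_K(x^K)-\mu(s_K)$ and $e=\sum_Ke_K$, and let $C_K$ be the covariance matrix of $s_K$ under $\mu$. Then for every $K\in\cK$,
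\[
\E\log h^K\big(x^K;\mu,s(x)+\xi\big)\ \ge\ e_K\cdot e-\frac{|e_K|^2}2+\frac{\|C_K\|^2}4
-\frac\eps\Delta\sum_{K'\sim K}\Big(\frac{|e_{K'}|^2}2+\frac{\|C_{K'}\|^2}4\Big).
\]
\end{proposition}

The proof is in appendix \ref{app:upper}. The left side is the expected gain in the log-probability of the true state of block $K$. It can be negative, because the block can be misled by the errors of its neighbours. Summed over $K$, however, the first two terms give
\[
|e|^2-\tfrac12\sum_K|e_K|^2\ \ge\ \Big(1-\frac1{2\lambda}\Big)|e|^2 ,
\]
and this is the origin of the threshold. The remainder is a small multiple of terms already present. An additive remainder, however small, would accumulate over time and swamp $R$ when the chains are persistent.

\subsection{Graph Filter}

The Graph Filter is \eqref{eq:generic} with $h_t^K=h^K(\,\cdot\,;\hat\pi_t,Y_t)$. When $m$ exceeds the diameter of the graph it is the filter of \citet{bk}. Let $\delta(K,K')$ denote distance in the graph on $\cK$ defined by $\sim$.

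\begin{theorem}\label{th:filter}
Suppose $\eps<2\lambda-1$. Then for any $\mu_0$, $(p^v)_{v\in V}$ and $T$, the Graph Filter satisfies
\begin{equation}\label{eq:global}
\tilde R\ \le\ \frac{\lambda}{2\lambda-1-\eps}\;2\cI\ \le\ \frac{\lambda}{2\lambda-1-\eps}\;R .
\end{equation}
Moreover, if $\beta>0$ is small enough that $c_\beta=2\lambda-1-\eps e^\beta-2\Delta(\cosh(\beta/2)-1)$ is positive, then for every $K\in\cK$,
\begin{equation}\label{eq:local}
\tilde R_K\le\frac1{c_\beta}\sum_{K'\in\cK}e^{-\beta\delta(K,K')}R_{K'} .
\end{equation}
\end{theorem}

The proof is in appendix \ref{app:upper}. Inequality \eqref{eq:local} says that the Graph Filter can be inaccurate only near places where the exact filter is inaccurate too.

The hypothesis limits the strength of one observation. It does not limit the evidence gathered while a chain stays in one state, so the posterior may be strongly dependent across blocks. Suppose, for instance, that each coordinate changes state with probability at most $\theta\le1/2$ per step. Bounding $\cI$ by the entropy of $X$ gives
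\begin{equation}\label{eq:entropy}
\cI\le M\log L+MT\theta\log(eL/\theta).
\end{equation}
The long-run error of the Graph Filter, per coordinate and per step, is therefore $\mathcal O(\theta\log(1/\theta))$, uniformly in $M$. This is the order found by \citet{kz} for the exact filter of a single slowly switching chain.

\subsection{Graph Smoother}

For a filter of the form \eqref{eq:generic}, define a measure on paths by
\begin{equation}\label{eq:path}
\tilde\Pi(x_{0:T})=P(x_{0:T})\prod_{t=1}^T\prod_{K\in\cK}h_t^K(x_t^K).
\end{equation}
Summing successively over $x_0,x_1,\dots$ shows that $\tilde\Pi$ is a product over $\cK$ of probability distributions. It is the posterior of a hidden Markov model with likelihoods $\prod_Kh_t^K$, whose filtering distributions are the $\tilde\pi_t$. The Graph Smoother applies the usual backward recursion to the $\tilde\pi_t$, so it computes exactly the time marginals of $\tilde\Pi$. We measure its error by $\cD=\E\,\KL(\Pi\,\|\,\tilde\Pi)$.

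\begin{theorem}\label{th:smoother}
Suppose $\eps<2\lambda-1$. Then for any $\mu_0$, $(p^v)_{v\in V}$ and $T$, the Graph Filter and Graph Smoother satisfy
\[
\cD+\frac{2\lambda-1-\eps}{2\lambda}\,(\tilde R-R)\ \le\ \big((1+2\eps)\nu-1\big)\,\cI .
\]
\end{theorem}

The proof is in appendix \ref{app:upper}. Both terms on the left are non-negative. Ignoring the data would give $\cD=\cI$, so for small $\eps$ the Graph Smoother loses at most a fraction of about $\nu-1$ of the information in the data. The difference $\tilde R-R$ is the cumulative mean squared distance between the approximate and exact predictions.

The fraction $\nu-1$ is of second order in the overlap between blocks. For scalar singletons, the identity $G^{-1}=2\,\Id-G+(\Id-G)G^{-1}(\Id-G)$ gives $\nu-1\le\lambda^{-1}\max_v\sum_{v'\ne v}G_{vv'}^2$.

\subsection{Damped filter}

The threshold comes from the relative weight of $e_K\cdot e$ and $|e_K|^2$ in Proposition \ref{prop:gain}, and this weight can be changed. For $\eta>0$, put $\bar s_K=s_K-\hat\pi_t(s_K)$ and define the \emph{damped filter} by \eqref{eq:generic} with
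\begin{equation}\label{eq:damped}
h_t^K(x^K)\ \propto\ \exp\Big\{\eta\,\bar s_K(x^K)\cdot\big(Y_t-\hat\pi_t(s)\big)-\frac{\eta^2}2\,|\bar s_K(x^K)|^2\Big\}.
\end{equation}
For $\eta=1$ this is Bayes' rule with the other blocks replaced by their predicted means. For $\eta<1$ it differs from raising that likelihood to a power, because the two terms carry different powers of $\eta$.

\begin{theorem}\label{th:damped}
Let $\rho=\Delta r^2/4$, with $\Delta$ and $r$ computed at $m=0$. For any $\sigma$, $\mu_0$, $(p^v)_{v\in V}$ and $T$, the damped filter has the following properties.
\begin{enumerate}
\item[(i)] If $\lambda>0$, then $\eta\{2-\eta(\lambda^{-1}+\rho)\}\tilde R\le2\cI$. In particular, the choice $\eta=(\lambda^{-1}+\rho)^{-1}$ gives
\[
\tilde R\le(\lambda^{-1}+\rho)\,R .
\]
\item[(ii)] For any $\lambda\ge0$, if $\eta\rho\le1$, then $\tilde R\le2\cI/\eta+\eta r^2T\,\card(\cK)$.
\end{enumerate}
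\end{theorem}

The proof is in appendix \ref{app:upper}. The value of $\eta$ in (i) does not depend on the dynamics. Part (ii) covers singular emission matrices. With \eqref{eq:entropy} and $\eta$ of order $\sqrt{\theta\log(1/\theta)}$, it gives a long-run error of that same order per coordinate and per step.

The inequalities in terms of $\cI$ use only that, given $X$ and the past data, $\xi_t$ is centred and satisfies $\E e^{u\cdot\xi_t}\le e^{|u|^2/2}$ for $|u|\le\eta r$. They therefore also hold for Poisson counts with additive means, as in the London Underground model of \citet{rw}, once the counts are divided by a large enough constant.

\begin{algorithm}[h]
\caption{Damped filter}\label{alg:damped}
\begin{algorithmic}[1]
\Require $\eta$, $(\mu_0^K)_{K\in\cK}$, $(p^v)_{v\in V}$, $(s_K)_{K\in\cK}$, $(y_t)_{1\le t\le T}$
\State $\tilde\pi_0^K\gets\mu_0^K$ for each $K\in\cK$
\For{$t=1,\dots,T$}
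\State $\hat\pi^K\gets(\mathsf P\tilde\pi_{t-1})^K$ and $\bar s_K\gets s_K-\hat\pi^K(s_K)$ for each $K\in\cK$
\State $u\gets y_t-\sum_K\hat\pi^K(s_K)$
\For{$K\in\cK$}
\State $\tilde\pi_t^K\gets\hat\pi^K\exp\{\eta\,\bar s_K\cdot u-\eta^2|\bar s_K|^2/2\}$, normalized
\EndFor
\EndFor
\State \Return $(\tilde\pi_t^K)_{K\in\cK,\,0\le t\le T}$
\end{algorithmic}
\end{algorithm}

In Algorithm \ref{alg:damped} the correction of block $K$ costs $\mathcal O(\card(N_f^0(K))L^{\card(K)})$. Unlike \eqref{eq:h}, it involves no sum over the joint states of neighbouring blocks.

\section{Lower bounds and examples}\label{sec:lower}

\subsection{Failure below the threshold}

\begin{theorem}\label{th:trap}
Fix any $(W_v)_{v\in V}$ and $\cK$ with $\lambda<1/2$. There is a finite set $\X\subset\mathbb{Z}^k$ with the following property. For every $\sigma>0$ and $m\ge0$ there exist $\mu_0$, $(p^v)_{v\in V}$ and $c>0$ such that $\sup_TR<\infty$, while the Graph Filter has $\tilde R\ge cT$ for all $T$.
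\end{theorem}

The proof is in appendix \ref{app:lower}. It uses a minimizer in \eqref{eq:lambda} to build a wrong configuration which no single block has reason to leave. The hidden state in this construction is constant in time. For fixed $T$ both risks are continuous in $(\mu_0,p)$, so $\tilde R/R$ is also unbounded over chains with strictly positive transition probabilities.

As an example, take $k=1$, singleton blocks and a cycle of even length $M\ge4$. Let observation $f$ have mean proportional to $x^f+\alpha x^{f+1}$, where $0\le\alpha\le1$. Then $\lambda=(1-\alpha)^2/(1+\alpha^2)$ for every $M$. For weak observations, the Graph Filter has a dimension-free ratio if $\alpha<2-\sqrt3$ and an unbounded one if $\alpha>2-\sqrt3$. The damped filter has a dimension-free ratio for all $\alpha<1$.

The synthetic experiments of \citet{rw} use $\alpha=1$ on a path. There the alternating vector shows that $\lambda=0$ for every partition other than $\{V\}$. Their good empirical results thus depend on the state space and dynamics they chose: Theorem \ref{th:trap} rules out a relative error bound based on that emission matrix alone.

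\subsection{Sharpness of the constants}

\begin{theorem}\label{th:sharp}
Let $\lambda\in(0,1)$, $\eta>0$ and $\Gamma>0$ satisfy $\Gamma\eta(2\lambda-\eta)<\lambda$. There exist $\tau>0$ and a model with $\X=\{0,1\}$, singleton blocks and this value of $\lambda$, such that for all large $\sigma$ and $T=\lfloor\sigma^2\tau\rfloor$ the damped filter with parameter $\eta$ has
\[
\tilde R\ge\Gamma R>0 .
\]
If $\eta=1$, the same holds for the Graph Filter with any $m\ge0$.
\end{theorem}

The proof is in appendix \ref{app:lower}. The weights and dynamics do not depend on $\sigma$, so $\eps$ and $\rho$ tend to zero as $\sigma\to\infty$. Combining Theorems \ref{th:filter} and \ref{th:sharp}, for each $\lambda\in(0,1)$ and each $m$ the Graph Filter satisfies
\[
\lim_{\eps_0\downarrow0}\ \sup\frac{\tilde R}{R}=
\begin{cases}
\dfrac{\lambda}{2\lambda-1},&\lambda>1/2,\\[2mm]
\infty,&\lambda\le1/2.
\end{cases}
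\]
The supremum is over all models and horizons with the given $\lambda$, with $\eps\le\eps_0$ and with $R>0$.

By Theorems \ref{th:damped} and \ref{th:sharp}, the corresponding limit for the damped filter is $\lambda/\{\eta(2\lambda-\eta)\}$ if $\eta<2\lambda$, and infinite otherwise. Its minimum over $\eta$ is $1/\lambda$. This is strictly below the value for the Graph Filter for every $\lambda\in(0,1)$.

\section{Conclusion}\label{sec:conc}

For additive FHMMs with individually weak observations, a relative error guarantee for the Graph Filter needs no mixing assumption. What it needs is that the blocks act on the data in sufficiently different directions. The number $\lambda$ can be computed before any data are seen, so it can guide the choice of partition and of damping.

Several questions remain. We do not know whether the condition on $\eps$ can be dropped for the undamped Graph Filter. The example behind Theorem \ref{th:sharp} has one factor of large degree, so on graphs of small degree the best constant may be lower, although by Theorem \ref{th:trap} the threshold is the same. Finally, our argument assumes a correctly specified model. A version allowing misspecification would be a step towards a theory of EM algorithms built on the Graph Smoother.

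\appendix

\section{Proofs of the upper bounds}\label{app:upper}

\subsection{A Gaussian estimate}

For a finitely valued random vector $S$ and an independent standard Gaussian vector $\xi$, put
\[
\Phi(S)=-\E_\xi\log\E_S\,e^{S\cdot\xi-|S|^2/2},\qquad
\Psi(S)=\tfrac12|\E S|^2+\tfrac14\|\Cov(S)\|^2 .
\]
The first is the relative entropy of the law of $\xi$ with respect to that of $S+\xi$.

\begin{lemma}\label{lem:gauss}
For any $r\ge0$, if $|S|\le r$ then
\[
e^{-8r^2}\Psi(S)\le\Phi(S)\le e^{8r^2}\Psi(S),\qquad I(S;S+\xi)\ge\tfrac12e^{-r^2}\tr\Cov(S).
\]
\end{lemma}

\begin{proof}
We use the moment equations of filtering, also familiar from stochastic localization \citep{eldan}. Let $B$ be a standard Brownian motion and $Z_u=\E_Se^{S\cdot B_u-u|S|^2/2}$. Let $\langle\cdot\rangle_u$ denote expectation under the law of $S$ reweighted by $e^{S\cdot B_u-u|S|^2/2}/Z_u$. Put
\[
a_u=\langle S\rangle_u,\qquad \bar S=S-a_u,\qquad C_u=\langle\bar S^{\otimes2}\rangle_u,\qquad \Theta_u=\langle\bar S^{\otimes3}\rangle_u,
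\]
and $dN_u=dB_u-a_u\,du$. It\^o's formula gives $d\langle\varphi(S)\rangle_u=\langle\varphi(S)\bar S\rangle_u\cdot dN_u$, and
\begin{equation}\label{eq:ito}
d\log Z_u=a_u\cdot dB_u-\tfrac12|a_u|^2du,\qquad da_u=C_u\,dN_u,\qquad dC_u=\Theta_u\,dN_u-C_u^2\,du .
\end{equation}
We have $|a_u|\le r$ and $0\preceq C_u\preceq r^2\Id$. If $\bar S'$ is an independent copy of $\bar S$ under $\langle\cdot\rangle_u$, then $|\bar S\cdot\bar S'|\le4r^2$, so
\[
\|\Theta_u\|^2=\langle(\bar S\cdot\bar S')^3\rangle_u\le4r^2\langle(\bar S\cdot\bar S')^2\rangle_u=4r^2\|C_u\|^2 .
\]
Let $\alpha(u)=\E|a_u|^2$ and $c(u)=\E\|C_u\|^2$. By \eqref{eq:ito},
\[
c'=\E\big[-2\tr\big(C_u(\Theta_ua_u)\big)-2\tr C_u^3+\|\Theta_u\|^2\big],\qquad
\alpha'=c-2\,\E[a_u\cdot C_ua_u].
\]
Hence $-6r^2c\le c'\le8r^2c$ and $c-2r^2\alpha\le\alpha'\le c$. It follows that for $u\le1$,
\[
e^{-8r^2}\{\alpha(0)+uc(0)\}\le\alpha(u)\le e^{8r^2}\{\alpha(0)+uc(0)\}.
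\]
Since $\Phi(S)=-\E\log Z_1=\frac12\int_0^1\alpha(u)\,du$, the first claim follows.

For the second, replace $B_u$ by $uS_0+B_u$, where $S_0$ is a copy of $S$ independent of $B$. Then $\langle\cdot\rangle_u$ is the posterior law of $S_0$, and the innovation $N$ is a Brownian motion. So $\frac{d}{du}\E\tr C_u=-\E\tr C_u^2\ge-r^2\,\E\tr C_u$. The identity $I(S;S+\xi)=\frac12\int_0^1\E\tr C_u\,du$ of \citet{duncan} completes the proof.
\end{proof}

The second inequality is invariant under translation of $S$. It therefore holds whenever the range of $S$ has diameter at most $r$.

\subsection{Proof of Proposition \ref{prop:gain}}

Fix $K$ and let $Z\sim\mu$. The vectors $S_{K'}=\mathsf L_K\{s_{K'}(Z^{K'})-s_{K'}(x^{K'})\}$ are independent, and vanish unless $K'\sim K$. Put $S=\sum_{K'}S_{K'}$ and $S'=S-S_K$. Both have the form $\mathsf L_K(s(z)-s(x))$ with $z\in\X^V$, so both have norm at most $r$.

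For $y=s(x)+\xi$ we have $g_K(Z,y)/g_K(x,y)=e^{S\cdot\xi-|S|^2/2}$. Replacing $Z^K$ by $x^K$ replaces $S$ by $S'$. So by \eqref{eq:h},
\[
\E\log h^K(x^K;\mu,y)=\Phi(S)-\Phi(S').
\]
As $\eps\le1$, we have $8r^2\le2/5$ and so $e^{8r^2}\le1+10r^2$. Lemma \ref{lem:gauss} now gives
\begin{equation}\label{eq:phi}
\Phi(S)-\Phi(S')\ge\Psi(S)-\Psi(S')-8r^2\Psi(S)-10r^2\Psi(S').
\end{equation}

Next, $\E S=-\mathsf L_Ke$, $\E S'=-\mathsf L_Ke+e_K$ and $\Cov(S)=\Cov(S')+C_K$. Since $\mathsf L_Ke_K=e_K$ and $\tr(C_K\Cov(S'))\ge0$,
\[
\Psi(S)-\Psi(S')\ge e_K\cdot e-\tfrac12|e_K|^2+\tfrac14\|C_K\|^2 .
\]
The means and covariances of $S$ and $S'$ are sums of at most $\Delta$ terms, of the form $-\mathsf L_Ke_{K'}$ and $\mathsf L_KC_{K'}\mathsf L_K$ respectively. By the Cauchy--Schwarz inequality,
\[
\max\{\Psi(S),\Psi(S')\}\le\Delta\sum_{K'\sim K}\big(\tfrac12|e_{K'}|^2+\tfrac14\|C_{K'}\|^2\big).
\]
Substitute the last two displays in \eqref{eq:phi} and use $18r^2\Delta\le\eps/\Delta$. \qed

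\subsection{Information inequalities}

\begin{lemma}\label{lem:info}
For the Graph Filter or the damped filter, let $H_K=\sum_{t=1}^T\E\log h_t^K(X_t^K)$. Then:
\begin{enumerate}
\item[(a)] $\sum_KH_K+\cD=\cI$, and $H_K\le\cI_K$ for each $K$;
\item[(b)] $2\cI\le R$, and $2\cI_K\le R_K$ for each $K$;
\item[(c)] if $\nu<\infty$, then $\sum_KR_K\le2\nu e^{r^2}\cI$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The expectations are finite, because $|\log h_t^K|$ is at most a constant times $1+|\xi_t|$. By \eqref{eq:path},
\[
\cD=\E\log\frac{\Pi(X)}{P(X)}-\E\log\frac{\tilde\Pi(X)}{P(X)}=\cI-\sum_KH_K .
\]
The same computation for the path of block $K$ gives $\cI_K-H_K=\E\,\KL(\Pi^K\|\tilde\Pi^K)\ge0$.

(b) By the chain rule, $\cI=\sum_tI(X;Y_t\mid Y_{1:t-1})$. The $t$-th term is the expected relative entropy of $\mathcal N(s(X_t),\Id)$ with respect to the law of $Y_t$ given $Y_{1:t-1}$. It can only increase if that law is replaced by another law determined by $Y_{1:t-1}$. Choosing $\mathcal N(\mathsf P\pi_{t-1}(s),\Id)$ gives $\cI\le R/2$.

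By independence of the blocks, $\cI_K\le I(X^K;Y\mid X^{V\setminus K})$. Repeat the argument conditionally on $X^{V\setminus K}$, centring the Gaussian at $\mathsf P\pi_{t-1}(s_K)+\sum_{K'\ne K}s_{K'}(X_t^{K'})$. This gives $\cI_K\le R_K/2$.

(c) Let $\mathsf Q$ be the orthogonal projection onto the orthogonal complement of $\sum_{K'\ne K}\cE_{K'}$. By \eqref{eq:lambda}, $|\mathsf Qu|^2\ge|u|^2/\nu$ for $u\in\cE_K$. The process $U_t=\mathsf QY_t=\mathsf Qs_K(X_t^K)+\mathsf Q\xi_t$ observes block $K$ alone, in standard Gaussian noise on the range of $\mathsf Q$. The range of $\mathsf Qs_K$ has diameter at most $r$. Applying Lemma \ref{lem:gauss} conditionally on $U_{1:t-1}$,
\begin{align*}
\cI_K\ge\sum_tI(X^K;U_t\mid U_{1:t-1})
&\ge\frac{e^{-r^2}}2\sum_t\E\Big|\mathsf Q\big\{s_K(X_t^K)-\E[s_K(X_t^K)\mid U_{1:t-1}]\big\}\Big|^2\\
&\ge\frac{e^{-r^2}}{2\nu}R_K .
\end{align*}
The last step uses that $U_{1:t-1}$ is a function of $Y_{1:t-1}$. Finally, $\sum_K\cI_K\le\cI$ because the $X^K$ are independent.
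\end{proof}

\subsection{Proof of Theorem \ref{th:filter}}

The hypothesis implies $\eps<1$. The noise $\xi_t$ is independent of $(X_t,Y_{1:t-1})$, so Proposition \ref{prop:gain} applies conditionally, with $\mu=\hat\pi_t$ and $x=X_t$. Sum it over $K$. Each $K'$ occurs in at most $\Delta$ remainders, so the covariance terms contribute at least $\frac{1-\eps}4\sum_K\|C_K\|^2\ge0$. Summing over $t$ and using Lemma \ref{lem:info}(a), we obtain
\begin{equation}\label{eq:master}
2\tilde R-(1+\eps)\sum_K\tilde R_K+2\cD\le2\cI .
\end{equation}
Since $e_{t,K}\in\cE_K$, we have $\sum_K\tilde R_K\le\tilde R/\lambda$. Together with $\cD\ge0$ and Lemma \ref{lem:info}(b), this proves \eqref{eq:global}.

For \eqref{eq:local}, fix $K_0$ and put $\omega_K=e^{-\beta\delta(K_0,K)}$. If $K\sim K'$, then $\omega_K\le e^\beta\omega_{K'}$ and
\[
0\le\tfrac12(\omega_K+\omega_{K'})-\sqrt{\omega_K\omega_{K'}}\le\{\cosh(\beta/2)-1\}\sqrt{\omega_K\omega_{K'}} .
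\]
If $K\not\sim K'$, then $e_{t,K}\cdot e_{t,K'}=0$. Applying \eqref{eq:lambda} to the vectors $\sqrt{\omega_K}\,e_{t,K}$, we get
\[
\sum_K\omega_K\,e_{t,K}\cdot e_t=\sum_{K,K'}\frac{\omega_K+\omega_{K'}}2\,e_{t,K}\cdot e_{t,K'}
\ge\big[\lambda-\Delta\{\cosh(\beta/2)-1\}\big]\sum_K\omega_K|e_{t,K}|^2 .
\]
Now sum Proposition \ref{prop:gain} with weights $\omega_K$. The remainders total at most
\[
\eps e^\beta\sum_K\omega_K\big(\tfrac12|e_{t,K}|^2+\tfrac14\|C_K\|^2\big).
\]
As $c_\beta>0$ forces $\eps e^\beta<1$, the covariance terms can again be discarded. By Lemma \ref{lem:info}(a) and (b),
\[
c_\beta\sum_K\omega_K\tilde R_K\le2\sum_K\omega_KH_K\le\sum_K\omega_KR_K .
\]
Keeping only the term $K_0$ on the left gives \eqref{eq:local}. \qed

\subsection{Proof of Theorem \ref{th:smoother}}

Let $d_{t,K}=\mathsf P\pi_{t-1}(s_K)-\hat\pi_t(s_K)$. This vector lies in $\cE_K$. It is a function of $Y_{1:t-1}$, and so is orthogonal in $L^2$ to the errors of the exact filter at time $t$. Hence
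\[
\sum_K(\tilde R_K-R_K)=\sum_t\sum_K\E|d_{t,K}|^2\le\frac1\lambda\sum_t\E\Big|\sum_Kd_{t,K}\Big|^2=\frac{\tilde R-R}\lambda .
\]
Inserting this in \eqref{eq:master} and using Lemma \ref{lem:info}(b) and (c),
\[
\frac{2\lambda-1-\eps}\lambda(\tilde R-R)+2\cD\le2\cI-2R+(1+\eps)\sum_KR_K\le2\big\{(1+\eps)e^{r^2}\nu-1\big\}\cI .
\]
Finally, $r^2\le\eps/20$ and $\eps<1$ give $(1+\eps)e^{r^2}\le1+2\eps$. \qed

\subsection{Proof of Theorem \ref{th:damped}}

Take $m=0$, and condition on $(X_t,Y_{1:t-1})$. We have $Y_t-\hat\pi_t(s)=e_t+\xi_t$ and $\bar s_K(X_t^K)=e_{t,K}$. So at $x^K=X_t^K$ the exponent in \eqref{eq:damped} has conditional mean $\eta\,e_{t,K}\cdot e_t-\frac12\eta^2|e_{t,K}|^2$.

Let $Z_K$ be the normalizing constant in \eqref{eq:damped}. Averaging it over $\xi_t$ cancels the quadratic term. Under $\hat\pi_t$, the variable $\bar s_K\cdot e_t$ is centred and lies in an interval of length $r|\mathsf L_Ke_t|$. By Jensen's inequality and Hoeffding's lemma,
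\[
\E[\log Z_K\mid X_t,Y_{1:t-1}]\le\log\hat\pi_t\big(e^{\eta\bar s_K\cdot e_t}\big)\le\tfrac18\eta^2r^2|\mathsf L_Ke_t|^2 .
\]
Each factor is adjacent to at most $\Delta$ blocks, so $\sum_K|\mathsf L_Ke_t|^2\le\Delta|e_t|^2$. Summing over $K$ and $t$ and using Lemma \ref{lem:info}(a),
\[
(2\eta-\eta^2\rho)\tilde R-\eta^2\sum_K\tilde R_K\le2\cI .
\]
Part (i) follows from $\sum_K\tilde R_K\le\tilde R/\lambda$ and $2\cI\le R$. Part (ii) follows from $\tilde R_K\le r^2T$ and $2\eta-\eta^2\rho\ge\eta$. \qed

\section{Proofs of the lower bounds}\label{app:lower}

Throughout this appendix each $p^v$ is the identity, so the hidden state is constant in time.

\subsection{Proof of Theorem \ref{th:trap}}

\paragraph{The model.}
Choose $w_K\in\cE_K$, not all zero, minimizing $|w|^2/\sum_K|w_K|^2$, where $w=\sum_Kw_K$. Stationarity under rescaling of a single $w_K$ gives $w_K\cdot w=\lambda|w_K|^2$. Let $\mathcal A=\{K:w_K\ne0\}$. Since $\lambda<1/2$,
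\begin{equation}\label{eq:gamma}
\gamma_K:=\tfrac12|w_K|^2-w_K\cdot w>0,\qquad K\in\mathcal A .
\end{equation}
These inequalities survive small perturbations of $(w_K)_{K\in\mathcal A}$, and any common rescaling. By rational approximation we may therefore assume that $w\ne0$ and that $w_K=s_K(u_K)$, with $u_K\in(\mathbb{Z}^k)^K$ not depending on $\sigma$. Let $\X$ consist of $0$ and the components of the $u_K$.

Put $X^K=0$ for $K\notin\mathcal A$, and $X^K=b_Ku_K$ for $K\in\mathcal A$. Here the $b_K\in\{0,1\}$ are independent, with log-odds $A>0$ in favour of $1$. The constant $A$ is chosen below.

The vector $s(X)$ takes finitely many values. The value nearest to the average of $Y_1,\dots,Y_{t-1}$ differs from $s(X)$ with probability exponentially small in $t$. The exact filter has no larger risk than this predictor, so $\sup_TR<\infty$.

\paragraph{The trap.}
Work on the event that all $b_K$ vanish. It has positive probability, is independent of the noise, and on it $Y_t=\xi_t$. Let $\ell_{t,K}$ be the log-odds of $b_K=1$ under $\tilde\pi_t$, and let $\ell_t=\min_{K\in\mathcal A}\ell_{t,K}$.

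By \eqref{eq:h}, the increment of $\ell_{t,K}$ is the logarithm of a ratio of two sums over the bits of the other blocks. The terms in which all those bits equal $1$ have log-ratio
\[
-\tfrac12|\mathsf L_K(\xi_t-w)|^2+\tfrac12|\mathsf L_K(\xi_t-w)+w_K|^2=w_K\cdot\xi_t+\gamma_K .
\]
If $\ell_{t-1}\ge0$, every other term has prior weight at most $e^{-\ell_{t-1}}$ relative to this one. Drop the other terms from the numerator, bound them in the denominator, and use $\log(1+x)\le x$. For a constant $C$ not depending on $A$, we get
\begin{equation}\label{eq:increment}
\ell_{t,K}-\ell_{t-1,K}\ge w_K\cdot\xi_t+\gamma_K-\exp\{C(1+|\xi_t|)-\ell_{t-1}\}.
\end{equation}

Let $\gamma=\min_{K\in\mathcal A}\gamma_K$. Consider the event that for all $t\ge1$ and $K\in\mathcal A$,
\[
\sum_{j=1}^tw_K\cdot\xi_j\ge-\frac A4-\frac{\gamma t}2,\qquad C(1+|\xi_t|)\le\frac A4+\frac{\gamma(t-1)}4 .
\]
By the strong law of large numbers its probability tends to one as $A\to\infty$. On this event we claim that $\ell_t\ge(A+\gamma t)/2$ for all $t$, provided $A$ is large. This holds at $t=0$. If it holds at all times before $t$, then \eqref{eq:increment} gives
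\[
\ell_t\ge\frac{3A}4+\frac{\gamma t}2-\sum_{j\ge0}e^{-(A+\gamma j)/4}\ge\frac{A+\gamma t}2 ,
\]
which proves the claim. Hence $|e_t|\ge|w|-e^{-A/2}\sum_K|w_K|\ge|w|/2$ for all $t$, again for large $A$. For one such $A$ this happens with positive probability, so $\tilde R\ge cT$. \qed

\subsection{A diffusion limit}

Let $\X=\{0,1\}$, let the blocks be singletons, and let the prior log-odds $\ell_v(0)$ be finite. Let $B$ be a standard Brownian motion in $\mathbb{R}^F$, independent of $X$. Consider the system
\begin{equation}\label{eq:sde}
d\ell_v=\eta\,W_v\cdot(\zeta\,du+dB_u)+\eta^2|W_v|^2\big(q_v-\tfrac12\big)du,
\end{equation}
where $q_v=1/(1+e^{-\ell_v})$ and $\zeta=\sum_v(X^v-q_v)W_v$. Its drift is bounded and Lipschitz in $\ell$.

\begin{lemma}\label{lem:limit}
Fix $\tau>0$ and let $T=\lfloor\sigma^2\tau\rfloor$. For the damped filter, $\tilde R\to\E\int_0^\tau|\zeta|^2du$ as $\sigma\to\infty$. The same holds for the Graph Filter with any $m$, taking $\eta=1$ in \eqref{eq:sde}.
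\end{lemma}

\begin{proof}
Realize the noise as $\xi_t=\sigma(B_{t/\sigma^2}-B_{(t-1)/\sigma^2})$. Evaluate $q$ and $\zeta$ at the log-odds of $\tilde\pi_{t-1}$, so that $e_t=\zeta/\sigma$. By \eqref{eq:damped}, the damped filter increases the log-odds of $X^v=1$ by exactly
\begin{equation}\label{eq:euler}
\sigma^{-1}\eta\,W_v\cdot\xi_t+\sigma^{-2}\big\{\eta\,W_v\cdot\zeta+\eta^2|W_v|^2(q_v-\tfrac12)\big\}.
\end{equation}
This is the Euler scheme for \eqref{eq:sde} with step $\sigma^{-2}$.

For the Graph Filter the increment is $\varphi_1(1/\sigma)-\varphi_0(1/\sigma)$, where $Z\sim\hat\pi_t$ and
\[
\varphi_j(\delta)=\log\E_Z\,e^{\delta U_j\cdot\xi_t-\delta^2|U_j|^2/2},\qquad
U_j=(j-X^v)W_v+\mathsf L_{\{v\}}\sum_{v'\ne v}(Z^{v'}-X^{v'})W_{v'} .
\]
We have $\varphi_j(0)=0$, $\varphi_j'(0)=\E_ZU_j\cdot\xi_t$ and $\varphi_j''(0)=\mathrm{Var}_Z(U_j\cdot\xi_t)-\E_Z|U_j|^2$. As $U_j$ is bounded, $|\varphi_j'''|\le C(1+|\xi_t|)^3$ on $[0,1]$, uniformly in $\hat\pi_t$. Also
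\[
U_1=U_0+W_v,\qquad W_v\cdot\E_ZU_0=-W_v\cdot\zeta-q_v|W_v|^2 .
\]
The variances cancel, and Taylor's theorem gives \eqref{eq:euler} with $\eta=1$, up to a remainder of $L^1$ norm $\mathcal O(\sigma^{-3})$.

The solution of \eqref{eq:sde}, sampled at the times $t/\sigma^2$, satisfies the same recursion with a remainder of the same order. There are at most $\sigma^2\tau$ steps. By the discrete Gronwall inequality, the two sequences differ by $\mathcal O(\sigma^{-1})$ in $L^1$, uniformly in $t\le T$. Since $|\zeta|^2$ is a bounded Lipschitz function of $\ell$, the Riemann sum $\tilde R$ converges to the stated integral.
\end{proof}

\subsection{Proof of Theorem \ref{th:sharp}}

Every coordinate will have a private sensor, and all will share one further sensor. There are very many \emph{rare} coordinates, about one of which is switched on. There are also \emph{faint} coordinates, which carry little information but whose estimates absorb the residual at the shared sensor. This delays the detection of the rare coordinates.

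\paragraph{The model.}
By hypothesis we can choose $c>2\Gamma/\lambda$ with $c(\eta\lambda-\eta^2/2)<1$. Let $A$ be large and $\tau=cA$. Below, $o(1)$ and $\mathcal O(\cdot)$ refer to $A\to\infty$ with $\lambda$, $\eta$ and $c$ fixed. The set $V$ consists of:
\begin{itemize}
\item $\lfloor e^A\rfloor$ rare coordinates, with $a_v=1$ and $\ell_v(0)=-A$;
\item $\lfloor A^{7/4}\rfloor$ faint coordinates, with $a_v=1/A$ and $\ell_v(0)=0$.
\end{itemize}
Index the factors by $V\cup\{0\}$, let $(\mathbf e_f)$ be the standard basis of $\mathbb{R}^F$, and put
\[
W_v=a_v\big(\sqrt\lambda\,\mathbf e_v+\sqrt{1-\lambda}\,\mathbf e_0\big).
\]
Then $G=\lambda\,\Id+(1-\lambda)\mathbf 1\mathbf 1^\top$, whose smallest eigenvalue is $\lambda$.

\paragraph{Risk of the exact filter.}
Clearly $R>0$. Each rare coordinate has entropy at most $(A+1)e^{-A}$. Condition on the rare coordinates and argue as in Lemma \ref{lem:info}(b), centring the Gaussian at the prior mean of the faint ones. This gives
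\[
\cI\le A+1+\frac{T}{2\sigma^2}\sum_{v\text{ faint}}\frac{a_v^2}4\le A+1+\frac c8A^{3/4}.
\]
Let $r_*$ be the diameter of the range of $s$. Lemma \ref{lem:gauss}, applied conditionally on $Y_{1:t-1}$, gives $R\le2e^{r_*^2}\cI$. For fixed $A$ we have $r_*\to0$ as $\sigma\to\infty$. Hence
\begin{equation}\label{eq:exact}
\limsup_{\sigma\to\infty}R\le2A(1+o(1)).
\end{equation}

\paragraph{Risk of the approximate filter.}
In this model \eqref{eq:sde} reads
\begin{align}
\ell_v(u)&=\ell_v(0)+\eta a_v\big(J_u+\sqrt\lambda\,B_u^v\big)+a_v^2\int_0^u\big\{\eta\lambda(X^v-q_v)+\eta^2(q_v-\tfrac12)\big\}\,du',\label{eq:ell}\\
J_u&=\sqrt{1-\lambda}\,B_u^0+(1-\lambda)\int_0^u\sum_va_v(X^v-q_v)\,du'.\notag
\end{align}
Call a rare coordinate \emph{active} if $X^v=1$, and let $n$ be the number of active coordinates. Then $\E n\to1$ and $\E n^2\le2$. Let $\Omega$ be the event that
\[
n\le A^{1/4},\qquad \Big|\sum_{v\text{ faint}}a_v\big(X^v-\tfrac12\big)\Big|\le1,\qquad \sup_{u\le\tau}|B_u^f|\le A^{2/3},
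\]
the last condition being imposed for $f=0$ and for all faint or active $f$. The first two conditions hold with probability $1-o(1)$, by the Markov and Chebyshev inequalities. Given the first, the third concerns $\mathcal O(A^{7/4})$ Brownian motions, and each fails with probability at most $2e^{-A^{1/3}/(2c)}$. So $\mathbb{P}(\Omega)\to1$, and by the Cauchy--Schwarz inequality $\E[n\mathbf 1_\Omega]\to1$. We now work on $\Omega$, with $A$ large.

First we bound $J$ from above. Suppose $J_u\ge A^{3/4}$ at some $u\le\tau$. For each faint $v$, \eqref{eq:ell} gives
\[
\ell_v(u)\ge\eta A^{-1}(A^{3/4}-A^{2/3})-\mathcal O(A^{-1})\ge\tfrac12\eta A^{-1/4},
\]
so that $q_v-\frac12\ge\eta A^{-1/4}/10$. Inactive rare coordinates have $X^v-q_v\le0$. At such a time, therefore,
\[
\sum_va_v(X^v-q_v)\le n+1-\tfrac1{11}\eta A^{1/2}<0 .
\]
Thus $J$ starts at zero and has negative drift whenever it is at least $A^{3/4}$. Considering the last visit to that level, we obtain $J_u\le A^{3/4}+2A^{2/3}\le2A^{3/4}$ on $[0,\tau]$.

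Now let $v$ be active. Until $\ell_v$ first reaches $-\log A$ we have $q_v\le1/A$. Up to that time, and for $u\le\tau$, \eqref{eq:ell} gives
\[
\ell_v(u)\le-A+3\eta A^{3/4}+cA\max\{\eta\lambda-\eta^2/2,\,0\}+c\eta^2 .
\]
By the choice of $c$, the right side is less than $-\log A$. So that level is not reached by time $\tau$, and $q_v\le1/A$ throughout $[0,\tau]$.

The private sensors of the active coordinates then give $|\zeta|^2\ge\lambda n(1-1/A)^2$ on $[0,\tau]$. By Lemma \ref{lem:limit},
\[
\lim_{\sigma\to\infty}\tilde R\ge\lambda cA\,(1-1/A)^2\,\E[n\mathbf 1_\Omega]=\lambda cA(1-o(1)).
\]
With \eqref{eq:exact}, this yields $\liminf_{\sigma\to\infty}\tilde R/R\ge\frac12\lambda c\,(1-o(1))$. The right side exceeds $\Gamma$ once $A$ is large enough. \qed

\begin{thebibliography}{99}

\bibitem[Barber and Agakov(2003)]{ba}
D. Barber and F. Agakov. The IM algorithm: a variational approach to information maximization. In \emph{Advances in Neural Information Processing Systems}, 2003.

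\bibitem[Boyen and Koller(1998)]{bk}
X. Boyen and D. Koller. Tractable inference for complex stochastic processes. In \emph{Uncertainty in Artificial Intelligence}, 1998.

\bibitem[Chung(1954)]{chung}
K. L. Chung. On a stochastic approximation method. \emph{Annals of Mathematical Statistics}, 25, 1954.

\bibitem[Duncan(1970)]{duncan}
T. E. Duncan. On the calculation of mutual information. \emph{SIAM Journal on Applied Mathematics}, 19, 1970.

\bibitem[Eldan(2013)]{eldan}
R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geometric and Functional Analysis}, 23, 2013.

\bibitem[Finke and Singh(2017)]{fs}
A. Finke and S. S. Singh. Approximate smoothing and parameter estimation in high-dimensional state-space models. \emph{IEEE Transactions on Signal Processing}, 65, 2017.

\bibitem[Ghahramani and Jordan(1997)]{gj}
Z. Ghahramani and M. I. Jordan. Factorial hidden Markov models. \emph{Machine Learning}, 29, 1997.

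\bibitem[Hassibi and Kailath(2001)]{hk}
B. Hassibi and T. Kailath. $H^\infty$ bounds for least-squares estimators. \emph{IEEE Transactions on Automatic Control}, 46, 2001.

\bibitem[Khasminskii and Zeitouni(1996)]{kz}
R. Khasminskii and O. Zeitouni. Asymptotic filtering for finite state Markov chains. \emph{Stochastic Processes and their Applications}, 63, 1996.

\bibitem[Kolter and Jaakkola(2012)]{kj}
J. Z. Kolter and T. Jaakkola. Approximate inference in additive factorial HMMs with application to energy disaggregation. In \emph{Artificial Intelligence and Statistics}, 2012.

\bibitem[Koolen and van Erven(2015)]{kve}
W. M. Koolen and T. van Erven. Second-order quantile methods for experts and combinatorial games. In \emph{Conference on Learning Theory}, 2015. arXiv:1502.08009.

\bibitem[Lupas and Verd\'u(1989)]{lv}
R. Lupas and S. Verd\'u. Linear multiuser detectors for synchronous code-division multiple-access channels. \emph{IEEE Transactions on Information Theory}, 35, 1989.

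\bibitem[Rebeschini and van Handel(2014)]{rvh14}
P. Rebeschini and R. van Handel. Comparison theorems for Gibbs measures. \emph{Journal of Statistical Physics}, 157, 2014.

\bibitem[Rebeschini and van Handel(2015)]{rvh15}
P. Rebeschini and R. van Handel. Can local particle filters beat the curse of dimensionality? \emph{Annals of Applied Probability}, 25, 2015.

\bibitem[Rimella and Whiteley(2022)]{rw}
L. Rimella and N. Whiteley. Exploiting locality in high-dimensional Factorial hidden Markov models. \emph{Journal of Machine Learning Research}, 23, 2022. arXiv:1902.01639.

\bibitem[Roughgarden(2015)]{roughgarden}
T. Roughgarden. Intrinsic robustness of the price of anarchy. \emph{Journal of the ACM}, 62, 2015.

\bibitem[Weissman(2010)]{weissman}
T. Weissman. The relationship between causal and noncausal mismatched estimation in continuous-time AWGN channels. \emph{IEEE Transactions on Information Theory}, 56, 2010.

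\bibitem[Wintenberger(2017)]{wintenberger}
O. Wintenberger. Optimal learning with Bernstein online aggregation. \emph{Machine Learning}, 106, 2017. arXiv:1404.1356.

\bibitem[Zhang et~al.(2026)]{zhang}
J. Zhang, Z. Sun, Y. Chen, and S.-T. Yau. Solving arbitrarily high-dimensional nonlinear filtering problem in real time via mean-field approximation. arXiv:2612.38861, 2026.

\end{thebibliography}

\end{document}
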